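# Second-Order Minimax Constants for the Partially Linear Additive Model with Gaussian Repeated Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many estimators attain the semiparametric bound for a regression coefficient in the partially linear additive model for repeated measures. We study the next term of the local minimax risk, for Gaussian errors with unknown covariance and bounded covariates with regular densities. The additive components lie in a Sobolev ball of integer order $s\ge1$, and the additive projection of the covariate of interest has integer smoothness $\gamma\ge s$. For $\gamma>s$, the relative excess over the bound is asymptotic to an explicit constant times $n^{-2s/(2s+1)}$. For $\gamma=s$, under a nondegeneracy condition, its order is $n^{-(4s-1)/(4s+1)}$. In that case we find the exact constant for estimators that are linear in the responses and are given the true covariance. We construct a nonlinear estimator with a strictly smaller constant, and we show that no estimator achieves less than four fifths of the linear constant.

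**Keywords** Additive models; Generalized least squares; Pinsker constant; Repeated measures; Second-order efficiency

## 1 Introduction

We ask how closely the semiparametric bound can be approached in the partially linear additive model for clustered data. There are $n$ independent, identically distributed clusters of fixed size $J$, with

$$Y_{ij}=\theta Z_{ij}+V_{ij}^\top m_0+\sum_{d=1}^D m_d(X_{idj})+\epsilon_{ij},\qquad (\epsilon_{i1},\dots,\epsilon_{iJ})^\top\sim \text{Normal}(0,\Sigma). \tag{1}$$

The errors are independent of the covariates, and $X_{idj}\in[0,1]$. The scalar $\theta$ is the target, while $V_{ij}$ holds the intercept and the other linear covariates. Any contrast of the slopes can be made the target by reparametrization.

Carroll, Maity, Mammen and Yu (2009) proved that a profile estimator based on smooth backfitting is asymptotically normal, and efficient under Gaussian errors. They assumed two derivatives both for the $m_d$ and for the additive projections of the linear covariates. Cheng, Zhou and Huang (2014) obtained efficiency with splines under conditional moment restrictions, for general links and less smoothness. Yu, Mammen and Park (2011) treated independent observations, and Cheng, Honda and Li (2016) estimated the covariance in a related model. Gu, Yin, Cai and Fan (2026) give sharp error rates for the partially linear model with black-box nuisance estimators. These results do not distinguish among efficient estimators.

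To do so one needs a second-order theory. For the ordinary partially linear model, Linton (1995) expanded the risk of a kernel-type estimator, and Golubev and Härdle (2000, 2002) found a second-order minimax term of the type of Pinsker (1980). Dalalyan, Golubev and Tsybakov (2006) and Castillo (2007) obtained analogous terms for the shift and the period of a signal. In these minimax results the second-order term is the risk of a function estimation problem.

We show that the same is true in (1), with an explicit weighted constant, when the projection of $Z$ is smoother than the $m_d$. With equal smoothness, as in Carroll et al., the answer changes. For two derivatives, and under the assumptions of Section 2.1, the smallest worst-case risk of an estimator that is linear in the responses and knows $\Sigma$ is the efficiency bound multiplied by

$$1+\{C_*+o(1)\}\,n^{-7/9},$$

with $C_*$ given in (7). This class contains the profile and spline estimators, for any nonrandom smoothing parameters and working covariance. None of its members is second-order minimax, because a nonlinear estimator does strictly better without knowing $\Sigma$. The possible gain is at most $C_*/5$. The order $n^{-7/9}$ is familiar from expansions such as Linton's. Our contribution is the constants, the lower bounds and the failure of linear estimators.

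Several tools come from earlier work. The weights are those of Pinsker (1980) and of Donoho and Nussbaum (1990), adjusted to the local design. That additive components decouple at the level of minimax constants was shown by Horowitz, Klemelä and Mammen (2006). Paired sign perturbations were used by Robins et al. (2009), hardest one-dimensional subproblems by Donoho (1994), and nonlinear perturbations of linear minimax rules by Sacks and Strawderman (1982).

Section 2 gives the assumptions and a basis that nearly diagonalizes the problem. Section 3 contains the estimators and the main results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 A Local Additive Basis and its Properties

### 2.1 Setting and Assumptions

Let $\mathcal H$ consist of all $f=(f_0,f_1,\dots,f_D)$, where $f_0$ is a vector and $f_d\in L^2[0,1]$ has integral zero. Put

$$\|f\|^2=|f_0|^2+\sum_{d=1}^D\int f_d^2,\qquad |f|_s^2=\sum_{d=1}^D\int (f_d^{(s)})^2,\qquad \|f\|_\infty=|f_0|+\sum_{d=1}^D\|f_d\|_\infty .$$

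We identify $f$ with the random $J$-vector with entries $V_j^\top f_0+\sum_d f_d(X_{dj})$. Model (1) then reads $Y=\theta Z+m+\epsilon$.

Let $Q$ be the law of the covariates of one cluster, $B=\Sigma^{-1}$ and $\langle u,u'\rangle=E(u^\top Bu')$. Let $g$ be the projection of $Z$ on $\mathcal H$ for this inner product, and define

$$U=Z-g,\qquad S=\langle U,U\rangle,\qquad W(f,f')=E\{(U^\top Bf)(U^\top Bf')\}.$$

The semiparametric variance bound for $\theta$ is $1/S$.

We work near a fixed pair $(Q^\circ,\Sigma^\circ)$, and a superscript $\circ$ marks quantities computed there. With $p_{dj}$ the density of $X_{dj}$ under $Q^\circ$, let

$$q_d(x)=\sum_j B^\circ_{jj}\,p_{dj}(x),\qquad w_d(x)=\sum_j p_{dj}(x)\,E^\circ\{(B^\circ U^\circ)_j^2\mid X_{dj}=x\}. \tag{2}$$

Fix integers $\gamma\ge s\ge1$ and radii $L,R>0$.

**ASSUMPTIONS**

- **A1.** Under $Q^\circ$, $Z$ and $V$ are bounded, each $p_{dj}$ is continuous on $[0,1]$, and each pair $(X_{dj},X_{ek})$ with $(d,j)\ne(e,k)$ has a bounded density.
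- **A2.** For some $c>0$, $E^\circ|tZ+f|^2\ge c(t^2+\|f\|^2)$ for all $t\in\mathbb R$ and $f\in\mathcal H$.
- **A3.** The functions $q_d$ and $w_d$ are continuous and positive on $[0,1]$, and $|g^\circ|_\gamma<\infty$.
- **A4.** For some $c>0$, $W^\circ(f,f)\ge c\|f\|^2$ on $\mathcal H$.

Assumption A4 is needed only for the lower bounds with $\gamma=s$. Given A2, it holds if $\mathrm{cov}(Z\mid V,X)$ is uniformly positive definite. The covariate $Z$ may be discrete, and its regression on $X$ need not be additive.

Let $\mathcal P_n$ be the set of $(\theta,m,\Sigma,Q)$ with

$$|\theta|\le1,\quad |m|_s\le L,\quad |g-g^\circ|_\gamma\le R,\quad \|\Sigma-\Sigma^\circ\|\le\frac1{\log n},\quad \Big|\frac{dQ}{dQ^\circ}-1\Big|\le\frac1{\log n}.$$

The worst-case relative excess risk of an estimator $t$ is

$$\mathcal E_n(t)=\sup_{\mathcal P_n}\{nS\,E(t-\theta)^2-1\}.$$

We write $\mathcal E_n^\circ(t)$ for the supremum restricted to $\Sigma=\Sigma^\circ$, so that $\mathcal E_n^\circ\le\mathcal E_n$.

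### 2.2 The Basis

Divide $[0,1]$ into $N$ equal cells. Let $\mathcal S\subset\mathcal H$ contain those $f$ whose components $f_1,\dots,f_D$ are polynomials of degree at most $s$ on each cell. Let $\mathcal T$ be its orthogonal complement for $\|\cdot\|$, and let $f^\sharp$ be the part of $f$ in $\mathcal T$.

On $L^2[0,1]$, consider $s$-fold integration from zero followed by projection off the polynomials of degree at most $s$. Denote its nonzero singular values by $\sigma_k$ and its left singular functions by $\psi_k$. Each $\psi_k$ is bounded, and together they span the orthogonal complement of these polynomials. The operator differs by finite rank from periodic $s$-fold integration, whose singular values are $(2\pi j)^{-s}$, each taken twice. Hence $\sigma_k\sim(\pi k)^{-s}$.

For $\lambda=(d,\nu,k)$, let $\psi_\lambda$ have $d$th component $N^{1/2}\psi_k(Nx-\nu+1)$ on cell $\nu$ and be zero otherwise. These elements form an orthonormal basis of $\mathcal T$. Write $f_\lambda$ for the coefficients of $f$, put $\omega_\lambda=N^s/\sigma_k$, and let $q_\lambda,w_\lambda$ be the values of $q_d,w_d$ at the midpoint of cell $\nu$. Rescaling and Taylor's formula give

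$$\sum_\lambda\omega_\lambda^2f_\lambda^2\le|f|_s^2,\qquad \|f^\sharp\|+N^{-1/2}\|f^\sharp\|_\infty\le CN^{-l}|f|_l\quad(l=s,s+1). \tag{3}$$

### 2.3 Near Diagonality

**Proposition 1.** *Assume A1–A3 and let $n,N\to\infty$. Uniformly over $\mathcal P_n$ we have $\|g-g^\circ\|_\infty\to0$ and $S\to S^\circ$. Uniformly also over $f\in\mathcal T$, $f'\in\mathcal H$ and $t$ with $\|f\|,\|f'\|,|t|\le1$,*

$$\langle f,tZ+f'\rangle=\sum_\lambda q_\lambda f_\lambda f'_\lambda+o(1),\qquad W(f,f')=\sum_\lambda w_\lambda f_\lambda f'_\lambda+o(1). \tag{4}$$

*If $f'\in\mathcal S$, every entry of the $J\times J$ matrix $E\{f(tZ+f')^\top\}$ is $o(1)$.*

## 3 Shrinkage Estimators in Partially Linear Additive Models

### 3.1 The Method

The two cases use the following quantities.

| Case | $K$ | $a$ | $L_*$ | $r_d$ |
|---|---|---|---|---|
| $\gamma>s$ | $n^{1/(2s+1)}$ | $s$ | $L$ | $w_d^{1/(2s)}$ |
| $\gamma=s$ | $n^{2/(4s+1)}$ | $2s$ | $LR$ | $q_d^{1/(2s)}$ |

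Define $A$, $\kappa$ and $\beta$ by

$$A=\sum_d\int\frac{w_dr_d}{q_d},\qquad \kappa^{2+1/a}=\frac{aA}{\pi(a+1)(2a+1)L_*^2},\qquad \beta=\kappa L_* .$$

Fix a large integer $M$ and take $N=\lceil K/M\rceil$. With $r_\lambda$ the midpoint value of $r_d$, put

$$z_\lambda=\kappa\Big(\frac{\omega_\lambda^{1/s}}{Kr_\lambda}\Big)^a,\qquad h_\lambda=(1-z_\lambda)_+,\qquad \varphi_\lambda=\varphi(z_\lambda),\qquad \varphi(z)=\min\{z,1,(3-z)_+\}. \tag{5}$$

For large $M$, both weights vanish when $k>M^2$.

For weights $h$, the estimator $\hat\theta(h)$ uses two generalized least squares fits.

1. Regress $Y$ on $Z$, $\mathcal S$ and the $\psi_\lambda$ with $k\le M^2$. Call the last coefficients $\hat m_\lambda$.
2. Regress $Y-\sum h_\lambda\hat m_\lambda\psi_\lambda$ on $Z$ and $\mathcal S$. Then $\hat\theta(h)$ is the coefficient of $Z$.

When $\gamma=s$ we also use the nonlinear estimator

$$\check\theta=\hat\theta(h)-\delta_s\Delta_n\sin\Big[\frac{\pi\{\hat\theta(0)-\hat\theta(\varphi)\}}{2\Delta_n}\Big],\qquad \Delta_n=\frac{\beta K^{1/2}}{nS^\circ}. \tag{6}$$

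Here $\delta_s=\exp(-\pi^2c_s/8)/20$ and $c_s=a^{-1}(a+1)(2a+1)\int_0^\infty\varphi(u^a)^2du$.

The unknown ingredients are estimated as follows. Let $\hat\Sigma=\hat B^{-1}$ be the average outer product of the residual vectors from ordinary least squares of $Y$ on $(Z,\mathcal S)$. Let $\hat U_i$ be the residuals from the $\hat B$-weighted regression of $Z$ on $\mathcal S$. Estimate $S^\circ$ by $n^{-1}\sum\hat U_i^\top\hat B\hat U_i$. On each interval $I$ of a partition of $[0,1]$ into $\lceil\log n\rceil$ equal parts, use

$$\hat q_d=\frac1{n|I|}\sum_{i,j}\hat B_{jj}1(X_{idj}\in I),\qquad \hat w_d=\frac1{n|I|}\sum_{i,j}(\hat B\hat U_i)_j^2\,1(X_{idj}\in I).$$

Let $\hat\theta_M$ and $\check\theta_M$ be the resulting versions of $\hat\theta(h)$ and $\check\theta$, clipped to $[-1,1]$ and set to zero if undefined. They require no knowledge of $(Q^\circ,\Sigma^\circ)$.

### 3.2 Asymptotic Theory

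The constant in both cases is

$$C_*=\frac{(2a+1)\beta^2}{S^\circ}=\frac1{S^\circ}\{(2a+1)L_*^2\}^{1/(2a+1)}\Big\{\frac{aA}{\pi(a+1)}\Big\}^{2a/(2a+1)}. \tag{7}$$

Call an estimator *linear* if it equals $\sum\ell_{ij}Y_{ij}$, where the $\ell_{ij}$ are arbitrary functions of the covariates of the whole sample.

**Proposition 2.** *Assume (1) and A1–A3. Then*

$$\limsup_{M\to\infty}\limsup_{n\to\infty}\frac nK\mathcal E_n(\hat\theta_M)\le C_*,\qquad \limsup_{n\to\infty}\frac nK\inf_{t\text{ linear}}\mathcal E_n^\circ(t)\le C_*.$$

*If $\gamma=s$, then also*

$$\limsup_{M\to\infty}\limsup_{n\to\infty}\frac nK\mathcal E_n(\check\theta_M)\le\Big(1-\frac{39\delta_s^2}{4s+1}\Big)C_*.$$

### 3.3 Second-Order Efficiency

**Proposition 3.** *Assume (1) and A1–A3. If $\gamma>s$, then $\liminf (n/K)\inf_t\mathcal E_n^\circ(t)\ge C_*$. If $\gamma=s$ and A4 holds, this lower limit is at least $4C_*/5$, and it is at least $C_*$ when $t$ is restricted to linear estimators.*

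The two propositions combine into our main result.

**Theorem.** *Assume the Gaussian model (1) and A1–A3, with integers $\gamma\ge s\ge1$.*

*(i) If $\gamma>s$, then $\inf_t\mathcal E_n(t)\sim\inf_t\mathcal E_n^\circ(t)\sim C_*n^{-2s/(2s+1)}$.*

*(ii) If $\gamma=s$ and A4 holds, then $\inf_{t\text{ linear}}\mathcal E_n^\circ(t)\sim C_*n^{-(4s-1)/(4s+1)}$, whereas over all estimators*

$$\frac45-o(1)\le\frac{\inf_t\mathcal E_n^\circ(t)}{C_*n^{-(4s-1)/(4s+1)}}\le\frac{\inf_t\mathcal E_n(t)}{C_*n^{-(4s-1)/(4s+1)}}\le1-\frac{39\delta_s^2}{4s+1}+o(1).$$

**Remark 1.** In case (i), ignorance of $\Sigma$ costs nothing at second order. In case (ii), for large fixed $M$ and all large $n$, $\check\theta_M$ has smaller worst-case risk than every linear estimator, including those that use the true covariance.

**Remark 2.** Suppose the $X_{dj}$ are uniform and $U^\circ$ is independent of $X$, with second moment matrix $\Omega$. For $s=\gamma=2$, writing $B$ for $B^\circ$,

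$$C_*=\frac{(3LR)^{2/9}}{\mathrm{tr}(B\Omega)}\Big\{\frac{4D\,\mathrm{tr}(B\Omega B)}{5\pi(\mathrm{tr}B)^{3/4}}\Big\}^{8/9}.$$

In this example the first-order bound $1/\mathrm{tr}(B\Omega)$ does not involve $D$, while the second-order constant grows as $D^{8/9}$.

## 4 Discussion and Conclusions

The two cases have different causes. When $\gamma>s$, the excess risk is the error of estimating $m$ in a norm weighted by the $w_d$. When $\gamma=s$, it is the error of estimating the inner product of the fine-scale parts of $m$ and $g$. Their correlation behaves like a bounded normal mean, for which linear rules are not minimax.

For $\gamma=s$ we have not identified the unrestricted constant within the stated interval. The gain guaranteed for (6) is numerically very small, and its purpose is to prove that the linear constant can be beaten. The estimators use the smoothness indices and the radii. Gaussian errors and bounded covariates are stronger conditions than asymptotic normality alone requires.

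## Appendix: Proofs and Complements

Unless stated otherwise, $M$ is fixed and $n\to\infty$. Constants may depend on $M$, and all bounds are uniform over $\mathcal P_n$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. The symbol $\rightsquigarrow$ denotes the limit as first $n\to\infty$ and then $M\to\infty$. Note that $K\le n^{2/5}$, with $n=K^{2s+1}$ if $\gamma>s$ and $n=K^{2s+1/2}$ if $\gamma=s$.

Since $\sigma_k\sim(\pi k)^{-s}$, Riemann summation gives, for continuous $F$ of compact support,

$$K^{-1}\sum_\lambda\frac{w_\lambda}{q_\lambda}F(z_\lambda)\rightsquigarrow\frac{A\kappa^{-1/a}}\pi\int_0^\infty F(u^a)du=\beta^2\frac{(a+1)(2a+1)}a\int_0^\infty F(u^a)du .$$

Write $[h,h']=K^{-1}\sum h_\lambda h'_\lambda w_\lambda/q_\lambda$. For the weights (5),

$$[h,h]\rightsquigarrow2a\beta^2,\qquad [h,z]=[h,\varphi]\rightsquigarrow\beta^2,\qquad [h,1]\rightsquigarrow(2a+1)\beta^2,\qquad[\varphi,\varphi]\rightsquigarrow c_s\beta^2. \tag{A.1}$$

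### A.1 Proof of Proposition 1

The inner products converge in operator norm to the one at $(Q^\circ,\Sigma^\circ)$, which is coercive by A2. Thus $\|g-g^\circ\|\to0$ and $S\to S^\circ$. Since $|g-g^\circ|_\gamma\le R$, Sobolev interpolation gives $\|g-g^\circ\|_\infty\to0$ and bounds $|g|_l$ for $l\le\gamma$. It therefore suffices to prove the other claims at $(Q^\circ,\Sigma^\circ)$.

Let $\Omega$ be a bounded $J\times J$ matrix function of the covariates. Expanding $E\{f^\top\Omega(tZ+f')\}$ gives the terms

$$\sum_d\int f_d(x)f'_d(x)\sum_jp_{dj}(x)E(\Omega_{jj}\mid X_{dj}=x)\,dx,$$

together with forms of finite rank and integral forms whose kernels are bounded by A1. These additional forms are compact. The projection on $\mathcal T$ tends strongly to zero, so they are uniformly $o(1)$ for $f\in\mathcal T$.

Take for $\Omega$ a constant matrix or $BUU^\top B$. The multiplier in the display is then continuous and may be replaced by its midpoint values. Multiplication by such a step function preserves $\mathcal T$, and all claims follow. ∎

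### A.2 Proof of Proposition 2

For vectors stacked over the sample, write $u\cdot u'=\sum_iu_i^\top Bu_i'$ and $|u|^2=u\cdot u$. Let $P$ and $\Pi$ be the sample and population projections on $\mathcal S$. Put $f^\perp=f-\Pi f$, $\tilde Z=Z-PZ$ and $T=|\tilde Z|^2$.

**Step 1: the leading term.** Consider the regressors $Z$, an orthonormal basis of $\mathcal S$, the $\psi_\lambda$ with $k\le M^2$, $N^sm^\sharp$ and $N^sg^\sharp$. By (3) and the local supports, their vector of values at one observation has squared norm $O(K)$. Its second moment matrix is bounded.

Let $\mathcal A$ be the event that, for every pair of visits, the sample cross-moment matrix of these regressors is within $\eta=(K/n)^{1/2}\log n$ of its mean in operator norm. The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) bounds the tail at $\eta$ of a sum of independent centered $d\times d$ matrices by $2d\exp\{-\eta^2/(2v+2b\eta/3)\}$. Here the variance parameter $v$ and the bound $b$ on the summands are $O(K/n)$, so $\mathcal A^c$ is negligible. From now on expectations include the indicator of $\mathcal A$, and $O_2,o_2$ denote orders in $L^2$.

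With $l=\min(\gamma,s+1)$, (3) gives

$$\|g^\perp\|+N^{-1/2}\|g^\perp\|_\infty\le CN^{-l}.$$

In particular $Z^\perp=U+g^\perp$ is bounded. If $r$ is orthogonal to $\mathcal S$ in the population, its sample inner products with the basis of $\mathcal S$ are centered sums. Hence

$$E|Pr|^2\le C'N\langle r,r\rangle,\qquad\text{and}\qquad |PZ^\perp|^2\le Cn\eta^2\ \text{ on }\mathcal A, \tag{A.2}$$

where $C'$ is free of $M$.

Now $T=|Z^\perp|^2-|PZ^\perp|^2$, and the first term has mean at least $nS$ and variance $O(n)$. Also $T/(nS^\circ)\to1$ uniformly on $\mathcal A$. Using $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, we get

$$nS\,E(1/T)\le1+C'N/n+O(1/n), \tag{A.3}$$

with a new $C'$ that is again free of $M$.

Let $\xi=\tilde Z\cdot\epsilon/T$. Before clipping, each of our estimators $t$ increases by $c$ when $cZ+f$ with $f\in\mathcal S$ is added to $Y$. So $t-\theta-\xi$ depends on $\epsilon$ only through its residual from $(Z,\mathcal S)$. Given the covariates it is therefore independent of $\xi$, as in Kackar and Harville (1984). Splitting according to whether $|t-\theta-\xi|\le2$ shows that the clipped estimator has risk at most

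$$E(1/T)+E\min\{(t-\theta-\xi)^2,4\}. \tag{A.4}$$

The minimum is read as 4 where $t$ is undefined. By (A.3), the first term contributes $O(1/M)$ to the normalized excess risk.

**Step 2: a linear form.** Let $f\in\mathcal T$ be nonrandom. Then

$$\tilde Z\cdot f=U\cdot f^\perp+g^\perp\cdot f^\perp-(PZ^\perp)\cdot(Pf^\perp).$$

By (A.2), the last term is $O_2(K\log n\,\|f\|)$. The middle term has variance at most $Cn\|g^\perp\|_\infty^2\|f\|^2$. Proposition 1 gives $\|\Pi f\|=o(\|f\|)$. Consequently

$$\tilde Z\cdot f=n\langle g^\perp,f\rangle+U\cdot f+o_2(n^{1/2}\|f\|). \tag{A.5}$$

If $\gamma>s$, the first term is $O(nK^{-s-1}\|f\|)=o(n^{1/2}\|f\|)$. If $\gamma=s$, the second is $O_2(K^{s+1/4}\|f\|)$. Moreover $\|g^{\circ\sharp}\|=o(N^{-s})$, by (3) and approximation of the fixed $g^\circ$ by smoother functions. Using (4), we conclude that

$$\tilde Z\cdot f=\mathcal L(f)+o_2(K^{s+1/2}\|f\|),\qquad 
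\mathcal L(f)=\begin{cases}U\cdot f,&\gamma>s,\\ n\sum q_\lambda(g-g^\circ)_\lambda f_\lambda,&\gamma=s.\end{cases} \tag{A.6}$$

In both cases $\mathcal L(f)=O_2(K^{s+1/2}\|f\|)$.

**Step 3: conditional means and covariances.** In Steps 3 and 4 the fits use the true $\Sigma$, and the weights are bounded and nonrandom. Put $v_\lambda=\tilde Z\cdot\psi_\lambda$ for $k\le M^2$, and $\Gamma(h)=\sum h_\lambda v_\lambda\hat m_\lambda$. Then

$$\hat\theta(h)-\theta-\xi=\{\tilde Z\cdot m^\sharp-\Gamma(h)\}/T,\qquad \hat\theta(0)-\hat\theta(\varphi)=\Gamma(\varphi)/T. \tag{A.7}$$

Given the covariates $\mathcal D$, the variables $\Gamma(h)$ are jointly Gaussian.

We have $\sum n^2\langle g^\perp,\psi_\lambda\rangle^2\le Cn^2\|g^\perp\|^2=o(nK)$. With (A.2) and (A.5), this yields

$$\sum v_\lambda^2\le Cn^2\eta^2\ \text{ on }\mathcal A,\qquad E\sum(v_\lambda-U\cdot\psi_\lambda)^2=o(nK). \tag{A.8}$$

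Let $\bar m_\lambda$ be the population coefficients in the first regression. By Proposition 1, the part of $m^\sharp$ with $k>M^2$ is asymptotically orthogonal to all regressors of that regression. So the vector $(\bar m_\lambda-m_\lambda)$ has norm $o(K^{-s})$. The population residual of $m$ has norm $O(K^{-s})$, and the argument for (A.2) shows that $(E(\hat m_\lambda\mid\mathcal D)-\bar m_\lambda)$ has norm $O_2\{(K/n)^{1/2}K^{-s}\}$. By (A.8), this last error contributes $O_2(K^{1-s}\log n)$ to $\Gamma(h)$. Now (A.6) gives

$$E\{\Gamma(h)\mid\mathcal D\}=\mathcal L\Big(\sum h_\lambda m_\lambda\psi_\lambda\Big)+o_2(K^{1/2}),\qquad \tilde Z\cdot m^\sharp=\mathcal L(m^\sharp)+o_2(K^{1/2}). \tag{A.9}$$

On $\mathcal A$, Proposition 1 shows that the conditional covariance of $(\hat m_\lambda)$ is $n^{-1}\{\mathrm{diag}(1/q_\lambda)+o(1)\}$ in operator norm. For bounded $c_\lambda$, the variable $n^{-1}\sum c_\lambda(U\cdot\psi_\lambda)^2$ has mean $\sum c_\lambda w_\lambda+o(K)$. Its variance is $O(K^2/n+K)$, the two terms coming from equal and from distinct clusters. With (A.8), we obtain

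$$K^{-1}\mathrm{cov}\{\Gamma(h),\Gamma(h')\mid\mathcal D\}-[h,h']\to0\quad\text{in }L^1. \tag{A.10}$$

**Step 4: the constants.** Use the weights (5), for which $1-h_\lambda\le z_\lambda$. If $\gamma>s$, then $w_\lambda z_\lambda^2=\kappa^2\omega_\lambda^2K^{-2s}$. By (3) and (4),

$$E\,\mathcal L\Big(\sum(1-h_\lambda)m_\lambda\psi_\lambda\Big)^2\le n\sum w_\lambda z_\lambda^2m_\lambda^2+o(K)\le K\beta^2+o(K).$$

If $\gamma=s$, put $\mu_\lambda=nq_\lambda(g-g^\circ)_\lambda m_\lambda$. Since $q_\lambda z_\lambda=\kappa\omega_\lambda^2K^{-2s}$, the Cauchy–Schwarz inequality and (3) give

$$\sum z_\lambda|\mu_\lambda|\le\beta K^{1/2}. \tag{A.11}$$

In either case, (A.9) and (A.10) bound the second moment of the first numerator in (A.7) by $K\{\beta^2+[h,h]+o(1)\}$. By (A.1), this gives the constant $C_*$.

It also proves the claim about linear estimators. Use $\hat\theta(h)$ with $\Sigma^\circ$ and no clipping, and set it to zero when the normalized Gram matrix of the first regression has an eigenvalue below $1/n$. On $\mathcal A$, (A.4) holds without the minimum. Off $\mathcal A$, the conditional risk is bounded by a power of $n$.

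For (6), define

$$b=\frac{\sum(1-h_\lambda)\mu_\lambda}{\beta K^{1/2}},\qquad b'=\frac{\sum\varphi_\lambda\mu_\lambda}{\beta K^{1/2}}.$$

The inequality $(1-h_\lambda)+|1-h_\lambda-\varphi_\lambda|\le z_\lambda$ and (A.11) give $|b|+|b-b'|\le1$. By (A.7), (A.9) and (A.10), up to an error $\rightsquigarrow0$,

$$\Delta_n^{-2}E(\check\theta-\theta-\xi)^2=E\big[G_1-b+\delta_s\sin\{\pi(b'+G_2)/2\}\big]^2,$$

where $(G_1,G_2)$ is centered Gaussian with variances $2a$ and $c_s$ and covariance 1. Put $e=\exp(-\pi^2c_s/8)=20\delta_s$. Gaussian integration by parts bounds the right side by

$$2a+b^2+\delta_s^2+2\delta_se\{(\pi/2)\cos(\pi b'/2)-b\sin(\pi b'/2)\}.$$

By symmetry take $b=1-y$ with $0\le y\le1$. Then $|1-b'|\le2y$, so the expression in braces is at most $-1+(\pi^2/2+\pi+1)y\le-1+10y$. Since $b^2\le1-y$ and $20\delta_se\le1$, the total is at most

$$2a+1-2\delta_se+\delta_s^2=2a+1-39\delta_s^2 .$$

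As $2a+1=4s+1$, this is the asserted improvement.

**Step 5: estimated ingredients.** It remains to show that estimation changes $\hat\theta(h)$ and $\check\theta$ by $o_2(K^{1/2}/n)$, outside a negligible event.

The residual vector defining $\hat\Sigma$ is $\epsilon+m^\sharp$ minus its projection on a space of dimension $O(K)$. Given $\mathcal D$, the entries of $\hat\Sigma-\Sigma$ are thus Gaussian polynomials of degree two with $L^2$ norm

$$O(n^{-1/2}+K/n+K^{-2s})=O(n^{-1/2}).$$

By hypercontractivity their $L^4$ norms have the same order, and they exceed $n^{-1/2}\log^2n$ only on a negligible event.

For nonrandom weights and a working precision matrix $B'$, write $\hat\theta(h)-\theta=\ell(B')^\top(\epsilon+m^\sharp)$. The normalized Gram matrices are linear in $B'$ and well conditioned near $B^\circ$. So the first two derivatives of $\ell$ have norm $O(n^{-1/2})$.

The number $\ell(B')^\top m^\sharp$ is the coefficient of $Z$ in the regression of $m^\sharp-\sum h_\lambda c_\lambda(B')\psi_\lambda$ on $(Z,\mathcal S)$. Here $c(B')$, the first-stage coefficient vector for the response $m^\sharp$, and its derivative have norm $O(K^{-s})$. By the last claim of Proposition 1, every sample cross-moment block between $(Z,\mathcal S)$ and $(\psi_\lambda,N^sm^\sharp)$ is $o(1)$ on $\mathcal A$. Hence the derivative of $\ell^\top m^\sharp$ is $o(K^{-s})$. By Taylor's formula, replacing $B$ with $\hat B$ has effect

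$$O_2(n^{-1})+o_2(n^{-1/2}K^{-s})=o_2(K^{1/2}/n).$$

Next consider the weights. By (A.2) and the bound on $\hat\Sigma$, we have $n^{-1/2}|\hat U-U|\le C(\eta+K^{-s})$. With Hoeffding's inequality, this shows that $\hat q_d$, $\hat w_d$ and the estimate of $S^\circ$ are within $\eta'=C(\eta+K^{-s})\log n$ of their nonrandom analogues formed from $B$, $U$ and expectations. These analogues converge uniformly to $q_d$, $w_d$ and $S^\circ$.

The estimated weights are therefore within $O(\eta')$ of nonrandom weights that differ from (5) by $o(1)$. The latter difference has effect $o_2(K^{1/2}/n)$, because Step 3 and linearity give $\Gamma(h)=O_2(K^{1/2}\max|h_\lambda|)$. For the former, the vectors $(v_\lambda/n)$ and $(\hat m_\lambda)$ computed with $\hat B$ have norm $O(\eta)$ outside a negligible event. This follows from (A.8), a chi-squared tail bound and $\|\hat B-B\|=O(\eta)$. The effect is thus $O(\eta^2\eta')=o(K^{1/2}/n)$.

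Finally, (6) is Lipschitz in its three component estimators. A relative change $o(1)$ in $\Delta_n$ changes it by $o\{\Delta_n+|\hat\theta(0)-\hat\theta(\varphi)|\}=o_2(K^{1/2}/n)$. Inserting these bounds in (A.4) completes the proof. ∎

### A.3 Proof of Proposition 3

In this section $\Sigma=\Sigma^\circ$, and $U$ means $U^\circ$.

**Step 1: a Bayes inequality.** Restrict $s$-fold integration to the functions orthogonal to polynomials of degree at most $2s$. Its singular values $\sigma'_k$ still satisfy $\sigma_k'\sim(\pi k)^{-s}$. Its left singular functions vanish at both endpoints together with their first $s-1$ derivatives. They are orthogonal to polynomials of degree at most $s$, and their $s$th derivatives are orthogonal.

Rescaling gives orthonormal elements $\chi_\lambda\in\mathcal T$ with

$$\Big|\sum f_\lambda\chi_\lambda\Big|_s^2=\sum\omega_\lambda^2f_\lambda^2,$$

where now $\omega_\lambda=N^s/\sigma'_k$. Define $z_\lambda,h_\lambda$ from these $\omega_\lambda$, and retain only the $O(K)$ indices with $h_\lambda>0$. Both (A.1) and, on the span of the $\chi_\lambda$, (4) remain valid.

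We shall put priors on $(m_*,Q)$, with $m_*$ in this span and with $g_*=g-g^\circ$ satisfying $\|g_*\|^2=o(K/n)$. Independently let $\theta\sim\text{Normal}(0,\log^{-2}n)$, and set $m=m_*-\theta g^\circ$. Then $Y=\theta U+m_*+\epsilon$.

The priors will satisfy $|m_*|_s\le L'$ for some $L'<L$ outside a negligible event, so their mass outside $\mathcal P_n$ is negligible. This is harmless, since estimators may be clipped. For linear estimators we use a prior with $|m_*|_s\le L'$ surely. Their risk is quadratic in $\theta$, so the normal prior gives the same Bayes risk as the admissible prior $\theta=\pm1/\log n$.

Put $F=|U|^2+\log^2n$. Given the data and $(m_*,Q)$, $\theta$ is normal with mean $U\cdot(Y-m_*)/F$ and variance $1/F$. Jensen's inequality gives

$$E(nS/F\mid Q)\ge\frac{nS}{nS+n\langle g_*,g_*\rangle+\log^2n}=1-o(K/n).$$

For a sequence $\varepsilon_n\to0$ slowly enough, let $\mathcal B$ be the event that $F\le(1+\varepsilon_n)nS^\circ$ and $(\chi_\lambda\cdot\chi_{\lambda'})\preceq(1+\varepsilon_n)n\,\mathrm{diag}(q_\lambda)$. Its complement is negligible, as for $\mathcal A$. For any estimator $t$, with $\Gamma=U\cdot Y-Ft$,

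$$E\{nS(t-\theta)^2\}-1\ge\frac{1-o(1)}{nS^\circ}E\{1_{\mathcal B}(\Gamma-U\cdot m_*)^2\}-o(K/n). \tag{A.12}$$

If $t$ is linear, so is $\Gamma$. Below we fix $\vartheta\in(0,1)$ and take $M$ large. At the end we let $M\to\infty$ and then $\vartheta\to1$.

**Step 2: the case $\gamma>s$.** Take $Q=Q^\circ$, and give $m_*$ independent centered normal coefficients with variances $\vartheta h_\lambda/(nq_\lambda z_\lambda)$. Then

$$E|m_*|_s^2=\vartheta\kappa^{-2}[h,z]\rightsquigarrow\vartheta L^2 .$$

Each summand of $|m_*|_s^2$ is $O(1/K)$ times a chi-squared variable, so the required bound fails with probability at most $e^{-cK}$.

Given the data and $\theta$, on $\mathcal B$ and for large $n$, the posterior covariance of the coefficients is at least $\vartheta\,\mathrm{diag}\{h_\lambda/(nq_\lambda)\}$. Also $E(U\cdot\chi_\lambda)^2=n\{w_\lambda+o(1)\}$. The expectation on the right of (A.12) is therefore at least $K\{\vartheta[h,1]-o(1)\}$. Now (A.1) gives the claim.

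**Step 3: designs with a prescribed projection.** From here on $\gamma=s$. Let $G$ and $W$ be the operators on $\mathcal H$ that represent $\langle\cdot,\cdot\rangle^\circ$ and $W^\circ$. For $g_*$ with small $\|g_*\|_\infty$, let $k\in\mathcal H$ solve

$$E^\circ\{(U^\top Bk)(U-g_*)^\top Bf\}=E^\circ(g_*^\top Bf)\qquad\text{for all }f\in\mathcal H. \tag{A.13}$$

The operator on the left is $W+O(\|g_*\|_\infty)$. By A4 the solution exists, and

$$\|k\|\le C\|g_*\|,\qquad\|k-W^{-1}Gg_*\|\le C\|g_*\|_\infty\|g_*\|.$$

Test (A.13) with a single component $f_d$. Since the pair densities are bounded, we find that $\{w_d(x)+O(\|g_*\|_\infty)\}k_d(x)$ equals a constant plus $O(\|k\|+\|g_*\|_\infty)$. Integration over $x$ bounds the constant by the same order. Thus $\|k\|_\infty\le C\|g_*\|_\infty$, and likewise for $W^{-1}Gg_*$.

Put $u=U^\top Bk$. It has mean zero under $Q^\circ$, so $dQ=(1+u)dQ^\circ$ is a probability law. By (A.13), the projection of $Z$ under $Q$ is exactly $g^\circ+g_*$.

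**Step 4: the prior.** Let $\rho$ have a finitely supported law on $[-1,1]$. Let the $\zeta_\lambda$ be independent fair signs, independent of $\rho$. Given these, let the $\zeta'_\lambda$ be independent signs with means $\rho\zeta_\lambda$. Set

$$\mu_\lambda=\frac{\vartheta h_\lambda w_\lambda}{\beta K^{1/2}q_\lambda},\qquad m_\lambda=\Big(\frac{L\mu_\lambda}{Rnq_\lambda}\Big)^{1/2},\qquad g_\lambda=\frac RLm_\lambda,$$

$$m_*=\sum m_\lambda\zeta'_\lambda\chi_\lambda,\qquad g_*=\sum g_\lambda\zeta_\lambda\chi_\lambda,$$

and take $Q$ from Step 3. By (A.1), $|m_*|_s^2\rightsquigarrow\vartheta L^2$ and $|g_*|_s^2\rightsquigarrow\vartheta R^2$. Also $\|g_*\|_\infty=O(K^{-s})$ and $\|g_*\|^2=O(K^{1/2}/n)$. The requirements of Step 1 are met.

Let $\alpha_\lambda^2=(1+\varepsilon_n)nq_\lambda m_\lambda^2$, which is $O(K^{-1/2})$. Let $\bar\mu=\sum\mu_\lambda$ and $\tau^2=\lim_n\sum\mu_\lambda^2q_\lambda/w_\lambda$. Then

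$$K^{-1/2}\bar\mu\rightsquigarrow\vartheta(2a+1)\beta,\qquad \tau^2\rightsquigarrow2a\vartheta^2. \tag{A.14}$$

Given the signs, $U\cdot m_*$ has mean $n\langle g_*,m_*\rangle$ and variance $O(K^{1/2})$. By (4) and the law of large numbers,

$$U\cdot m_*=\rho\bar\mu+o_p(K^{1/2}). \tag{A.15}$$

**Step 5: what the covariates reveal.** Define

$$u_\lambda=g_\lambda U^\top BW^{-1}G\chi_\lambda,\qquad \tilde u=\sum\zeta_\lambda u_\lambda,\qquad \Lambda=\big(nE^\circ u_\lambda u_{\lambda'}\big).$$

Let $y_\lambda$ be the sum of $u_\lambda$ over the clusters, and let $t_\lambda=\tanh y_\lambda$. We prove two claims.

(a) The posterior of $\zeta$ given $\mathcal D$ is within $o_p(1)$, in total variation, of the law of independent signs with means $t_\lambda$.

(b) $\sum\alpha_\lambda^2t_\lambda^2\to\tau^2$ in probability.

For $f=\sum f_\lambda\chi_\lambda$, (4) and A4 give $W^{-1}Gf=\sum(q_\lambda/w_\lambda)f_\lambda\chi_\lambda+o(\|f\|)$. Hence, in operator norm,

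$$\Lambda=\mathrm{diag}(ng_\lambda^2q_\lambda^2/w_\lambda)+o(K^{-1/2}),\qquad\|\Lambda\|=O(K^{-1/2}). \tag{A.16}$$

The off-diagonal part of $\Lambda$ thus has Frobenius norm $\phi_n\to0$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds the tail of $|\zeta^\top\Lambda\zeta-\mathrm{tr}\Lambda|$ at $x$ by $2\exp\{-c\min(x^2/\phi_n^2,x/\phi_n)\}$. So this variable tends to zero, and its exponential moments tend to one.

By Step 3, $|u|+|\tilde u|\le CK^{-s}$ and $E^\circ(u-\tilde u)^2\le CK^{-4s}$. Under $Q$, the sums $\sum_i(u_i-\tilde u_i)$ and $\sum_iu_i^2-\zeta^\top\Lambda\zeta$ therefore have means $O(nK^{-3s})$ and variances $O(nK^{-4s})$. Since $nK^{-3s}=K^{1/2-s}\to0$, under the joint law of the signs and covariates

$$\log\prod_i(1+u_i)=\zeta^\top y-\tfrac12\mathrm{tr}\Lambda+o_p(1).$$

Furthermore,

$$E^\circ\exp(\zeta^\top y-\tfrac12\mathrm{tr}\Lambda)=\exp\{\tfrac12(\zeta^\top\Lambda\zeta-\mathrm{tr}\Lambda)+O(nK^{-3s})\},$$

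whose average over $\zeta$ tends to one. The ratio of $\exp(\zeta^\top y-\frac12\mathrm{tr}\Lambda)$ to the true joint density thus tends to one in probability and in mean, and hence in $L^1$. This proves (a).

Given $\zeta$, the sum $\sum\alpha_\lambda^2\zeta_\lambda y_\lambda$ has variance $O(K^{-1/2})$. By (A.16) its mean is

$$\sum\alpha_\lambda^2\zeta_\lambda(\Lambda\zeta)_\lambda+o(1)=\tau^2+o(1).$$

The mean vector of $y$ has squared norm at most $\|\Lambda\|\,nE^\circ u^2=O(1)$. Each centered $y_\lambda$ has variance $O(K^{-1/2})$ and summands $O(K^{-s})$, so its third absolute moment is $O(K^{-3/4})$. Thus $E\sum\alpha_\lambda^2|y_\lambda|^3\to0$, and $\sum\alpha_\lambda^2\zeta_\lambda t_\lambda\to\tau^2$ in probability. Under the product law in (a), this sum has conditional mean $\sum\alpha_\lambda^2t_\lambda^2$, and conditional variance at most $\max\alpha_\lambda^2$ times that mean. Chebyshev's inequality gives (b).

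**Step 6: arbitrary estimators.** Reveal $\theta$. On $\mathcal B$, the vector $Y-\theta U$ is a Gaussian shift in $\zeta'$ with information matrix at most $\mathrm{diag}(\alpha_\lambda^2)$. It can therefore be generated, by a linear map and added noise, from observations

$$O_\lambda=\alpha_\lambda\zeta'_\lambda+\text{Normal}(0,1)$$

with independent errors. We reveal these as well.

Clip $\Gamma/\bar\mu$ to $[-1,1]$. By (A.15), the expectation on the right of (A.12) is at least $\bar\mu^2$ times the Bayes risk for estimating $\rho$ from $(\mathcal D,O)$, minus $o(K)$. This loss is bounded, so by (a) we may use the product posterior for $\zeta$. The likelihood ratio of $\rho$ against zero, given $\mathcal D$, is then

$$\prod_\lambda\{1+\rho\,t_\lambda\tanh(\alpha_\lambda O_\lambda)\}.$$

Under $\rho=0$ the variables $t_\lambda\tanh(\alpha_\lambda O_\lambda)$ are conditionally independent and symmetric. By (b), their variances sum to $\tau^2+o_p(1)$ and their fourth moments sum to $o_p(1)$. The log-likelihood ratios therefore converge jointly to $\rho\tau G_0-\rho^2\tau^2/2$, with $G_0$ standard normal. The Bayes risk converges to that for one observation from $\text{Normal}(\rho\tau,1)$.

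The minimax quadratic risk for a unit-variance normal mean in $[-\tau,\tau]$ is at least $\frac45\tau^2/(1+\tau^2)$ (Donoho, Liu and MacGibbon 1990). It is the supremum of the Bayes risks over finitely supported priors. We thus get lower bounds arbitrarily close to $\frac45\bar\mu^2/(1+\tau^2)$, up to $o(K)$. By (A.14), $\bar\mu^2/\{K(1+\tau^2)\}$ tends to $(2a+1)\beta^2$ as $n\to\infty$, $M\to\infty$ and $\vartheta\to1$. With (A.12), this gives $4C_*/5$.

**Step 7: linear estimators.** Let $\rho$ be a fair sign, so that $\rho m_*=\sum m_\lambda\zeta_\lambda\chi_\lambda$. Write $\Gamma=\ell\cdot Y$, with $\ell$ depending only on $\mathcal D$. Then

$$E\{(\Gamma-U\cdot m_*)^2\mid\mathcal D\}\ge|\ell|^2+E\big[\{(\ell-U)\cdot\rho m_*\}^2\mid\mathcal D\big]. \tag{A.17}$$

We may assume $|\ell|\le\bar\mu$, since otherwise the bound below is immediate.

Put $\tilde m=\sum m_\lambda t_\lambda\chi_\lambda$. Under the product law in (a), the variable $(\ell-U)\cdot\rho m_*$ has mean $(\ell-U)\cdot\tilde m$. On $\mathcal B$ its variance is at most

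$$C\max m_\lambda^2\Big\{n|\ell|^2+\sum(U\cdot\chi_\lambda)^2\Big\}=O_p(K^{1/2}).$$

By (a) and Chebyshev's inequality, it lies within $K^{3/8}$ of $(\ell-U)\cdot\tilde m$ with posterior probability $1-o_p(1)$. Taking $\ell=0$ and using (A.15) shows that $U\cdot\tilde m=\bar\mu+o_p(K^{1/2})$. By (b), $|\tilde m|^2\le\tau^2+o_p(1)$. The right side of (A.17) is therefore at least

$$|\ell|^2+(\ell\cdot\tilde m-\bar\mu)^2-o_p(K)\ \ge\ \frac{\bar\mu^2}{1+|\tilde m|^2}-o_p(K)\ \ge\ \frac{\bar\mu^2}{1+\tau^2}-o_p(K).$$

The conditional risk is nonnegative, so Fatou's lemma applies. Equations (A.12) and (A.14) now give $C_*$. ∎
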